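# Empirical Policy Evaluation with Limited Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward exploration evaluates a policy with $H$ random high-cost states from $O(H\bar d\log S)$ samples, given a supergraph of the transitions with average degree $\bar d$. We ask whether other side information could do better. We prove that an agent given the supergraph and *any* $B$ further bits about the chain needs $\Omega(\min\{S,\,H\bar d,\,HS^2/B^2\})$ samples. Known bounds for inversion with preprocessing give only $S/B$ in place of $S^2/B^2$. For $H=1$, our bound is tight up to logarithms on the hard distribution, and any larger exponent would improve Yao's bound for function inversion. Conversely, $\tilde O(HS^4/B^4)$ samples suffice for every chain, with no supergraph.

## 1 Introduction

A fixed policy in a finite Markov decision process induces a row stochastic matrix $Q$ on $\mathcal S=\{1,\dots,S\}$ and a cost vector $c$. Given a discount factor $\alpha\in(0,1)$, empirical policy evaluation (EPE) is the problem of estimating

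$$v=(1-\alpha)(I-\alpha Q)^{-1}c .$$

The agent knows $c$ and may draw samples from rows $Q(s,\cdot)$ of its choice. At constant accuracy and discount, simulating trajectories forward from every state takes $O(S\log S)$ samples.

Vial and Subramanian (2020) showed that side information can make this sublinear. Their agent receives a *supergraph*, a directed graph $A$ containing every transition of positive probability, and explores it backward from the high-cost states. Suppose the cost is the indicator of a uniformly random set $C$ of $H$ states and $A$ has average degree $\bar d$. Then their algorithm `Backward-EPE` uses

$$O(\min\{H\bar d,S\}\log S)\tag{1}$$

samples in expectation. They leave aside how the supergraph is obtained.

A sparse supergraph carries a great deal of information. By the AM–GM inequality it contains at most $\bar d^{\,S}$ of the $S!$ permutation matrices. Naming one for an arbitrary chain therefore takes at least $S\log_2(S/(e\bar d))$ bits, which exceeds $S$ as soon as $\bar d\le S/6$. Could a much shorter hint replace the supergraph? Could a short hint, added to the supergraph, improve (1)?

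We study these questions in the following model. A *$(B,T)$-scheme* consists of an encoder and an agent, who share a random string and have unlimited computing power. The encoder sees $Q$ and sends a message of $B$ bits. It does not see $C$, so the message, like a supergraph, describes the environment rather than the task. The agent sees $C$, the message, and the supergraph if there is one. It samples adaptively and outputs $\hat v$. The scheme *solves* $Q$ if

$$\mathbb P(\|\hat v-v\|_\infty>\varepsilon)\le 1/100\qquad\text{and}\qquad \mathbb E[\text{number of samples}]\le T,$$

where $C$, the shared string and the samples are all random. It solves a distribution $\nu$ if the same holds with $Q\sim\nu$ drawn independently of $C$ and the shared string.

Two lines of work bear on this model. For local PageRank computation, from which `Backward-EPE` derives, backward exploration is optimal in certain graph-query models (Wang et al., 2024; Bertram et al., 2025). Those bounds allow no message.

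Messages are the subject of *function inversion*. If $Q$ is a permutation matrix and $C=\{t\}$, an accurate estimate of $v$ reveals the predecessor of $t$. The bound of Yao (1990) and De et al. (2010) then gives $T=\tilde\Omega(S/B)$, which is tight for permutations (Hellman, 1980). For random functions, Hellman's tables give $T=\tilde O(S^2/B^2)$. No polynomial improvement of Yao's bound is known for unrestricted algorithms (see Naor and Sieradzki, 2026), and a sufficiently large one would imply new circuit lower bounds (Corrigan-Gibbs and Kogan, 2019). Thus $\tilde\Omega(S/B)$ is the best bound we know to follow from earlier work.

Our main contribution is to show that the quadratic bound can be proved unconditionally once transitions are stochastic. Section 2 establishes

$$T=\Omega\left(\frac{\min\{S,\ H\bar d,\ HS^2/B^2\}}{\varepsilon(1-\alpha)}\right).$$

Hence (1) cannot be improved by more than its logarithm unless the agent receives $\Omega(S/\sqrt{\bar d})$ additional bits. Without a supergraph, $O(\sqrt{HS})$ bits of any kind leave the sample complexity linear.

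Section 3 gives upper bounds. For $H=1$, we match the whole tradeoff on the hard distribution, up to logarithms. For arbitrary chains, we reduce EPE to function inversion at the price of one factor of $S/B$. This shows that sublinearly many bits can replace the supergraph, and that our exponent 2 cannot be raised without improving Yao's bound. The exponent for arbitrary chains remains between 2 and 4. Appendix A identifies the ideas we borrow.

**Notation:** We identify the set $C$ with its indicator vector and write $1(\cdot)$ for indicators. The row $\mu_s=(1-\alpha)e_s^{\mathsf T}(I-\alpha Q)^{-1}$ is a distribution on $\mathcal S$, and $v(s)=\mu_sC$. Logarithms are natural unless marked, and $\tilde O,\tilde\Omega$ hide polylogarithmic factors in the number of states or domain points. For $F>0$, we write $\operatorname{Ent}(F)=\mathbb E[F\log(F/\mathbb EF)]$. We do not optimize absolute constants.

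## 2 A lower bound for arbitrary side information

We begin with the hard distribution. Let $\rho$ be a small absolute constant, fixed in Appendix B.2, for which $z=1/\rho$ is an integer. Let $d$ be an integer and assume

$$\alpha\ge \tfrac12,\qquad \varepsilon\le \frac{\rho^2}{20},\qquad \frac{6}{\rho^2}\le d\le \frac{S}{4H}.\tag{2}$$

Set $\lambda=5\varepsilon/\rho^2$ and $\kappa=\lambda(1-\alpha)/\alpha$. Then $\kappa\le\lambda\le1/4$ and $\kappa=\Theta(\varepsilon(1-\alpha))$.

Fix $\lfloor S/(2d)\rfloor$ disjoint *blocks* of states, each with $d-z$ *sources* and $d$ *sinks*. Every state that is not a source is absorbing. A *configuration* $x=(\pi,u)$ consists of an injection $\pi$, which maps each source to a sink of its block, and a weight $u_s\in[0,1]$ for each source. For a source $s$ and a sink $t$ in the same block, let

$$Q_x(s,t)=\kappa\Big(\frac1d+u_s^2\,1(t=\pi(s))\Big),\qquad Q_x(s,s)=1-\kappa(1+u_s^2).\tag{3}$$

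Let $\nu_d$ be the uniform distribution on configurations, which we also regard as a distribution on chains. All the matrices $Q_x$ have the same support $A_d$, whose average degree is at most $1+d/2\le d$. The agent may therefore be told the exact transition graph.

If $\bar C_s$ denotes the mean cost of the sinks in the block of a source $s$, the Bellman equation gives

$$v(s)=\frac{C(s)+\lambda\big(u_s^2\,C(\pi(s))+\bar C_s\big)}{1+\lambda(1+u_s^2)} .\tag{4}$$

When a block contains a single high-cost state and this state is a sink $t$, the agent must typically locate $\pi^{-1}(t)$. Searching the block takes on the order of $d/\kappa$ samples. The following lemma bounds the number of bits needed to avoid this search.

**Lemma 1.** *There is an absolute constant $a_1>0$ with the following property. Assume (2), and suppose a $(B,T)$-scheme solves $\nu_d$ with $\kappa T\le a_1Hd$. Then $B\ge a_1S/\sqrt d$. If moreover $H=1$, then $B\ge a_1S/\sqrt{1+\kappa T}$.*

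**Proof.** See Appendix B. ∎

The intuition for the square root is as follows, taking $H=1$. When $u_s=0$, the sink $\pi(s)$ can be exchanged for an unused one without changing $Q_x$. A message that helps to predict $\pi(s)$ must therefore be sensitive to $u_s$, and this must hold for $\Omega(S)$ sources. However, $T$ samples can barely detect a shift of *all* the weights by $1/\sqrt{\kappa T}$. The agent's performance thus has total sensitivity $O(\sqrt{\kappa T})$, and choosing the best of $2^B$ messages amplifies this by about $B$. Hence $B\sqrt{\kappa T}\gtrsim S$. For exact evaluations of a function, the corresponding sensitivity can be as large as $T$, which leads only to Yao's bound.

Choosing $d$ as a function of the message length gives our main result.

**Theorem 2.** *There is an absolute constant $a_0>0$ with the following property. Let $\alpha\in[1/2,1)$, $\varepsilon\in(0,a_0]$, $D\ge1/a_0$, and $1\le H,B\le a_0S$. There is a supergraph $A$ of average degree at most $D$ such that every $(B,T)$-scheme solving all chains with support exactly $A$ satisfies*

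$$T\ \ge\ \frac{a_0}{\varepsilon(1-\alpha)}\,\min\Big\{S,\ HD,\ \frac{HS^2}{B^2}\Big\}.$$

**Proof.** See Appendix C. ∎

The first two terms match (1) up to its logarithm. They express the cost of searching the blocks, much as in the PageRank lower bounds. The substance of the theorem is that this cost persists until the third term takes over. For example, take $H=1$, $D=S$, $B=\sqrt S$, and constant $\alpha,\varepsilon$. Inversion lower bounds give $\tilde\Omega(\sqrt S)$ samples. Theorem 2 gives $\Omega(S)$, which forward simulation attains up to a logarithm without any message.

## 3 Empirical policy evaluation with short messages

We first show that, for a single high-cost state, Lemma 1 describes the entire tradeoff on $\nu_d$.

**Theorem 3.** *Assume (2), $H=1$, and $1\le B\le a_0S$. Let $T^*$ be the infimum of all $T$ for which some $(B,T)$-scheme solves $\nu_d$. Then, with absolute implied constants,*

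$$T^*=\Omega\left(\frac{\min\{d,S^2/B^2\}}{\varepsilon(1-\alpha)}\right)\qquad\text{and}\qquad T^*=O\left(\frac{\min\{d,S^2/B^2\}}{\varepsilon(1-\alpha)}\,\log^3S\right).$$

**Proof.** See Appendix D. ∎

In the upper bound, the agent follows $\pi$ for about $S/B$ steps, and identifying each step takes about $S/(\kappa B)$ samples on average. The second factor is the price of sampling noise. We next show that no chain charges a higher price.

Call $\omega\ge1$ an *inversion exponent* if the following holds for all $1\le k\le N$. Using shared randomness, any $f:[N]\to[N]$ can be preprocessed into $\tilde O(N/k)$ bits. From these bits, a preimage of any given $y\in f([N])$ can be found with probability at least $1/2$, using at most $\tilde O(k^\omega)$ evaluations of $f$. Fiat and Naor (1999) proved that 3 is an inversion exponent. Whether 1 is an inversion exponent is open.

To use an inverter, the encoder and the agent must agree on a deterministic function, although the agent sees only samples. Our scheme obtains one by comparing the entries of $\mu_s$ with shared random thresholds.

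> **Algorithm 1: `Advised-EPE`** (parameters in Appendix E)
>
> *Shared:* random thresholds $\theta_{s,t}$, which define $E_s=\{t:\mu_s(t)\ge\theta_{s,t}\}$.
>
> *Encoder:* Send $E_s$ for each $s$ with an entry too close to its threshold. Send inversion tables for the map taking $(s,j)$ to the $j$-th element of $E_s$.
>
> *Agent:*
> 1. Use the tables to list $U=\{s:E_s\cap C\neq\emptyset\}$. When a required set $E_s$ was not sent, determine it by sampling from $\mu_s$.
> 2. Estimate $v(s)$ by forward simulation for $s\in U$, and output $0$ elsewhere.

**Theorem 4.** *Fix $\alpha,\varepsilon\in(0,1)$ and an inversion exponent $\omega$. For all $1\le H,k\le S$, there is a scheme that solves every chain on $\mathcal S$, without a supergraph, with*

$$B=\tilde O(S/k),\qquad T=\tilde O(Hk^{\omega+1}).$$

*In particular, $T=\tilde O(Hk^4)$ is achievable.*

**Proof.** See Appendix E. ∎

For example, when $H=1$, a message of $\tilde O(S^{0.9})$ bits gives sample complexity $\tilde O(S^{0.4})$. So few bits cannot in general describe a supergraph of average degree $S/6$. We caution that accuracy here is averaged over $C$, whereas `Backward-EPE` is accurate for each cost vector.

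Theorem 4 also limits how far Theorem 2 can be strengthened. Fix $\xi\in(0,1/2)$ and $\gamma>0$. Suppose one proved that $T=\Omega((S/B)^{2+\gamma})$ is necessary on some family of chains, with $H=1$, $B=S^{1-\xi}$, and constant $\alpha,\varepsilon$. Taking $k=S^\xi\operatorname{polylog}S$ in Theorem 4 would show that every inversion exponent is at least $1+\gamma$. This would be a polynomial improvement of Yao's bound.

## 4 Future directions

The main question left open is the exponent of $S/B$ for arbitrary chains. It lies in $[2,4]$, and it equals 2 if functions can be inverted as efficiently as permutations. One might also lower the upper bound directly, by sharing samples among the evaluations that an inverter makes.

Our encoder knows $Q$ exactly, which makes the lower bound apply to any $B$-bit summary of earlier experience in the environment. For the upper bounds, it would be useful to know how cheaply such a summary can be learned over a sequence of tasks. It would also be interesting to find the tradeoff under the relative error guarantee of `Bidirectional-EPE` (Vial and Subramanian, 2020).

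## Appendix A: Existing inversion bounds and techniques

For deterministic functions, bounds stronger than Yao's are known when the algorithm is restricted, for instance to table-based methods (Barkan et al., 2006) or to linear preprocessing (Chawin et al., 2020). We leave the algorithm unrestricted and exploit the sampling oracle instead. Our results give no new lower bound for deterministic functions.

Removing a message by a moment bound and a union bound is standard; see Chung et al. (2020). Dinur et al. (2025) use entropy inequalities against non-adaptive algorithms with preprocessing. Our bound on the moment generating function is a variant of Herbst's argument (Boucheron et al., 2013). The ingredients we believe are new are the family (3) and the use of an $\ell_1$ gradient bound on the agent's performance to control these entropies.

Theorem 3 uses Hellman's (1980) shortcuts along the cycles of a permutation. In Theorem 4, shared random thresholds come from the reproducible heavy-hitters algorithm of Impagliazzo et al. (2022). The property of the Laplace distribution that we use is familiar from differential privacy (Dwork et al., 2006). Listing all preimages by recursively halving the domain is a standard reduction, and Dinur et al. (2026) study the listing problem in its own right.

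## Appendix B: Proof of Lemma 1

Call a block *clean* if it contains exactly one element of $C$ and that element is a sink. Call $C$ *typical* if at least $H/16$ blocks are clean.

At least $S/4$ states are sinks. If we list $C$ in random order, each element is a sink and is alone in its block with probability at least $\frac14(1-2dH/S)\ge\frac18$. The number of clean blocks is at most $H$ and has mean at least $H/8$, so

$$\mathbb P(C\text{ is typical})\ge1/16.\tag{5}$$

Let $J=J(x,C)$ be the set of sources $s$ that lie in a clean block and satisfy $\pi(s)\in C$. It contains at most one source per block.

A *searcher* is a deterministic procedure that receives $C$, adaptively draws at most $n$ samples from $Q_x$, and names one source in each clean block. Its payoff is

$$W=1(C\text{ is typical})\prod_{s\in J:\ s\text{ not named}}\chi(u_s),\qquad \chi(u)=e^{-(u-\rho)_+/\rho}.$$

Note that $\chi=1$ on $[0,\rho]$, that $\int_0^1\chi\le2\rho$, and that $\log\chi$ is $(1/\rho)$-Lipschitz. Let $\Phi(x,C)$ be the mean of $W$ over the samples. With $K=e^{50H}$, define

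$$\psi(x,C)=\log\big(1+K\Phi(x,C)\big),\qquad \Psi(x)=\mathbb E_C\,\psi(x,C).$$

For each $\pi$, these functions are Lipschitz in $u$. Write $\partial_s=\partial/\partial u_s$. We use three lemmas, each concerning a fixed searcher.

**Lemma 5.** *Almost everywhere, $\sum_s|\partial_s\Psi|\le L$, where*

$$L=\frac H\rho+\min\Big\{\sqrt d\,\Big(51H+\frac{6\kappa n}{d}\Big),\ \sqrt{12K\kappa n}\Big\}.$$

Given $(x,C)$, define the *redrawn pair* $(x',C')$ as follows. Independently for each $s\in J$, draw $u'_s$ uniformly from $[0,1]$, and draw $\pi'(s)$ uniformly from the $z+1$ sinks of its block that no other source uses. Leave the other sources unchanged, and set $C'=(C\setminus\pi(J))\cup\pi'(J)$.

**Lemma 6.** *If $\kappa n\le\rho Hd/200$, then for every fixed $x$ and uniform $C$, we have $\mathbb E\,\Phi(x',C')\le1/K$.*

**Lemma 7.** *If $\kappa n\le\rho Hd/200$, then for all $\beta>0$,*

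$$\log\mathbb E_{\nu_d}e^{\beta\Psi}\le\beta\log2+\frac{(z+1)HL}{2S}\,\beta^2 .$$

We first deduce Lemma 1. Let $n=\lfloor100T\rfloor$. If $a_1\le\rho/20000$, the hypothesis of Lemma 7 holds. Run the agent and name, in each clean block, a source with the largest estimate. If the agent asks for more than $n$ samples, stop it and name arbitrary sources.

By (4), a source $s\in J$ with $u_s\ge\rho$ has value at least $\frac23\lambda\rho^2$. Every other source in its block has value at most $\lambda/d\le\frac16\lambda\rho^2$. The gap is at least $\lambda\rho^2/2>2\varepsilon$. Hence $W=1$ whenever $C$ is typical and the agent finishes within $n$ samples with an accurate estimate. By (5) and Markov's inequality, this has probability at least $\frac1{16}-\frac2{100}\ge\frac1{25}$.

Fix all the coins of the scheme so that this probability remains at least $1/25$. Each message $w$ now defines a searcher, with associated functions $\Phi_w,\psi_w,\Psi_w$. Concavity gives $\psi_w\ge\Phi_w\log(1+K)\ge50H\Phi_w$, so $\mathbb E_{\nu_d}\max_w\Psi_w\ge2H$. By Jensen's inequality and Lemma 7,

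$$2H\beta\le\log\sum_w\mathbb E_{\nu_d}e^{\beta\Psi_w}\le B\log2+\beta\log2+\frac{(z+1)HL}{2S}\beta^2 .$$

Take $\beta=S/((z+1)L)$. Since $\frac32H-\log2\ge H\log 2$, we obtain

$$B\ge \frac{SH}{(z+1)L}.$$

The first term of the minimum in $L$ gives $L\le53H\sqrt d$, because $\sqrt d\ge1/\rho$ and $6\kappa n/d\le H$. When $H=1$, the constant $K$ is absolute, so the second term gives $L=O(\sqrt{1+\kappa T})$. Both claims follow for small enough $a_1$. ∎

### B.1 Proof of Lemma 5

Fix $\pi$, $C$, and signs $\sigma_s\in\{\pm1\}$, and let $\partial_\sigma=\sum_s\sigma_s\partial_s$. It suffices to show that $\partial_\sigma\psi\le L$ wherever no weight equals $\rho$. The lemma follows by maximizing over $\sigma$ and averaging over $C$.

Let $(s_j,y_j)$ be the row and the outcome of the $j$-th sample. There are finitely many transcripts, and their set does not depend on $u$. Each has probability $\prod_jQ_x(s_j,y_j)$. Therefore

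$$\partial_\sigma\Phi=\mathbb E[WZ]+\mathbb E[\partial_\sigma W],\qquad Z=\sum_{j\le n}\xi_j,\qquad \xi_j=\partial_\sigma\log Q_x(s_j,y_j),$$

where $\xi_j=0$ after the searcher stops. The rows of $Q_x$ sum to one, so the $\xi_j$ are martingale differences.

Suppose the sampled row is a source of weight $u$. By (3), only two outcomes give a nonzero $\xi_j$:

- If $y_j=\pi(s_j)$, then $|\xi_j|=2u/(u^2+1/d)\le\sqrt d$.
- If $y_j=s_j$, then $|\xi_j|=2\kappa u/(1-\kappa(1+u^2))\le1$.

The conditional variance is at most $4\kappa+8\kappa^2\le6\kappa$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get

$$\mathbb EZ=0,\qquad\mathbb EZ^2\le6\kappa n,\qquad\mathbb Ee^{Z/\sqrt d}\le e^{6\kappa n/d}.$$

Let $g=(1+KW)/(1+K\Phi)$, so that $\mathbb Eg=1$ and $0\le g\le2K$. Since $|\partial_\sigma W|\le(H/\rho)W$ and $\mathbb EZ=0$,

$$\partial_\sigma\psi=\frac{K\partial_\sigma\Phi}{1+K\Phi}\le\frac H\rho+\mathbb E[gZ].$$

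Jensen's inequality under the density $g$ gives both

$$\mathbb E[gZ]\le\sqrt d\,\log\mathbb E[ge^{Z/\sqrt d}]\le\sqrt d\,\big(\log(2K)+6\kappa n/d\big)$$

and $\mathbb E[gZ]\le(\mathbb E[gZ^2])^{1/2}\le\sqrt{12K\kappa n}$. Finally, $\log(2K)\le51H$. ∎

### B.2 Proof of Lemma 6

The sets $C$ and $C'$ have the same clean blocks. Condition on these blocks and on the part of $C$ outside them. We may assume there are $m\ge H/16$ clean blocks, since otherwise $W=0$. The element $t_i$ of $C$ in clean block $i$ is then a uniform sink, independently across blocks.

*Excuse* each $s\in J$ independently with probability $\chi(u'_s)$. The mean payoff on $(x',C')$ is the probability that every unexcused element of $J$ is named. Call clean block $i$ *hard* if $t_i=\pi(s_i)$ for some source $s_i$, and this source is unexcused and has $\pi'(s_i)\ne t_i$. Blocks fail to be hard independently, each with probability at most

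$$\frac zd+\frac1{z+1}+2\rho\le4\rho .$$

So for $\rho\le1/16$, fewer than $m/2$ blocks are hard with probability at most $2^m(4\rho)^{m/2}\le(16\rho)^{H/32}$.

Now condition further on the set of hard blocks, of size $h\ge H/32$, on everything drawn in the other blocks, and on the new pair $(\pi'(s_i),u'_{s_i})$ in each hard block. This determines $C'$. In a hard block, the new sink is uniform among the $z$ sinks unused by $\pi$, whichever source $s_i$ is. Hence the $s_i$ remain independent and uniform, each among $d-z\ge d/2$ sources.

Generate each sample from a source $s$ as follows. With probability $1-2\kappa$, return $s$. With probability $\kappa$, return a uniform sink of its block. With probability $\kappa$, *inspect* $s$: return $\pi'(s)$ with probability $(u'_s)^2$, and $s$ otherwise. This reproduces (3), and only inspections depend on $x'$.

Draw the coins for all $n$ samples in advance, and let $q=6\rho Hd/200$. By (7) in Appendix F, the coins call for more than $q$ inspections with probability at most $2^{-q}$. Fix coins that call for at most $q$, and treat the names given in the hard blocks as $h$ further inspections.

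If all these names are correct, every $s_i$ is inspected. We claim that the tuple $(s_i)$ is then determined by the $h$ positions, in the sequence of inspections, at which its members first appear. To recover it, replay the searcher and flag the source inspected at each of these positions. Answer inspections of a flagged source using the new pair of its block, and answer all others using the data already fixed.

The probability that all names are correct is therefore at most

$$\binom{\lfloor q\rfloor+h}{h}\Big(\frac2d\Big)^h\le\Big(2e\Big(\frac{q}{hd}+\frac1d\Big)\Big)^h\le(16\rho)^{H/32},$$

where we used $q/(hd)\le\rho$ and $1/d\le\rho$. Also, (2) gives $q\ge H/(6\rho)$. Altogether,

$$\mathbb E\,\Phi(x',C')\le2(16\rho)^{H/32}+2^{-H/(6\rho)}.$$

We fix $\rho$ small enough that the right side is at most $e^{-50H}$ for all $H\ge1$. ∎

### B.3 Proof of Lemma 7

Let $\Lambda(\beta)=\log\mathbb E_{\nu_d}e^{\beta\Psi}$ and $F=e^{\beta\Psi-\Lambda(\beta)}$. Draw $x$ with density $F$ relative to $\nu_d$, and draw $C$ independently. Then $\Lambda'(\beta)=\mathbb E\,\psi(x,C)$.

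For a set $I$ of sources, let $x_I=(\pi(s),u_s)_{s\in I}$, and let $x_{-I}$ denote the remaining coordinates. Write $\mathbb E_I$ and $\operatorname{Ent}_I$ for expectation and entropy under $\nu_d$ conditioned on $x_{-I}$. If the members of $I$ lie in different blocks, this conditional law is a product measure. For $I=J$, it is the law used in the redrawing.

*Step 1: comparison with the redrawn pair.* Let $Y=(J,x_{-J},C\setminus\pi(J))$. Every value of $x_J$ allowed by $x_{-J}$ is consistent with $Y$ and determines exactly one cost set. Since $C$ is uniform, the law of $x_J$ given $Y$ has density $F/\mathbb E_JF$ relative to the redrawing law. By (8) in Appendix F,

$$\mathbb E[\psi(x,C)\mid Y]\le\frac{\operatorname{Ent}_J(F)}{\mathbb E_JF}+\log\mathbb E\big[1+K\Phi(x',C')\mid Y\big].$$

By Jensen's inequality and Lemma 6, the last term has mean at most $\log2$.

*Step 2: reduction to single sources.* Any two injections differ by a block-preserving permutation of the sinks, and such a permutation preserves the law of $C$. Thus $J$ is independent of $x$. Moreover, $\mathbb P(s\in J)\le H/S$. Subadditivity of entropy (9) gives

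$$\mathbb E\,\frac{\operatorname{Ent}_J(F)}{\mathbb E_JF}=\sum_I\mathbb P(J=I)\,\mathbb E_{\nu_d}\operatorname{Ent}_I(F)\le\frac HS\sum_s\mathbb E_{\nu_d}\operatorname{Ent}_{\{s\}}(F).$$

*Step 3: a single source.* Fix $x_{-\{s\}}$. Then $F$ is a function on $z+1$ copies of $[0,1]$, one for each choice of $\pi(s)$. At $u_s=0$, this choice does not affect $Q_x$. It can change $J$ only by adding or removing $s$, whose factor in $W$ is $\chi(0)=1$. So $F$ takes the same value at the origin of every copy, and its oscillation is at most the sum of its total variations on the copies. With $\bar F=\mathbb E_{\{s\}}F$, it follows that

$$\operatorname{Ent}_{\{s\}}(F)\le\bar F\log\frac{\max F}{\bar F}\le\max F-\bar F\le(z+1)\,\mathbb E_{\{s\}}|\partial_sF| .$$

By Lemma 5, $\sum_s|\partial_sF|\le\beta LF$ almost everywhere. Combining the three steps yields

$$\Lambda'(\beta)\le\log2+(z+1)HL\beta/S .$$

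Integrating from $\Lambda(0)=0$ proves the lemma. ∎

## Appendix C: Proof of Theorem 2

Take $A=A_d$ with

$$d=\Big\lfloor\min\Big\{D,\ \frac S{4H},\ \Big(\frac{a_1S}{2B}\Big)^2\Big\}\Big\rfloor .$$

For small enough $a_0$, the hypotheses imply (2). A scheme that solves every chain with support $A_d$ also solves $\nu_d$. Since $B<a_1S/\sqrt d$, Lemma 1 forces $T>a_1Hd/\kappa$. The theorem follows from $\kappa\le10\varepsilon(1-\alpha)/\rho^2$, after decreasing $a_0$ if necessary. We also take $a_0\le a_1/2$. ∎

## Appendix D: Proof of Theorem 3

By Lemma 1, either $\kappa T>a_1d$ or $1+\kappa T\ge a_1^2S^2/B^2\ge4$. This proves the lower bound.

For the upper bound, let $C=\{t\}$. The values of absorbing states are known. By (4), every source other than $t$ and $\pi^{-1}(t)$ has value at most $\lambda/d\le\varepsilon$, so the estimate $0$ suffices for it.

Any one source $s$ can be evaluated from $O(\kappa^{-1}\log S)$ samples, with failure probability at most $S^{-3}$. Indeed, $1-Q(s,s)$ is at most $2\kappa$, and so is $Q(s,t)$ for $t\ne s$. By Bernstein's inequality, that many samples estimate these quantities to within $\kappa\rho^2/10$. Substituting the estimates into

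$$v(s)=\frac{(1-\alpha)1(s=t)+\alpha Q(s,t)1(s\ne t)}{1-\alpha+\alpha(1-Q(s,s))}$$

gives error at most $2\lambda\rho^2/10=\varepsilon$.

It remains to treat the case where $t$ is a sink. Evaluating every source in its block takes $O(d\kappa^{-1}\log S)$ samples and no message. We now give a second method, with an integer parameter $k\le\sqrt d$.

*The message.* Add $z$ dummy sources to each block and extend $\pi$ to a bijection. Numbering both sources and sinks by $[d]$ turns $\pi$ into a permutation in each block. Call a source *slow* if it is a dummy or has $u_s<1/k$. The encoder sends $\pi(s)$ for every slow source.

On each cycle of length $\ell>k$, the encoder also marks $\lceil\ell/k\rceil$ points at gaps of at most $k$, and sends each mark together with the preceding one. Since $z/d\le1/\sqrt d\le1/k$, the expected number of records is $O(S/k)$. Thus $O((S/k)\log S)$ bits suffice except with probability $1/1000$, in which case the encoder tells the agent to give up.

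*The search.* The agent iterates $\pi$ from $t$ until it returns to $t$ or is at a mark. In the latter case, it jumps to the preceding mark and continues until it reaches $t$. The last point before $t$ is $\pi^{-1}(t)$, which the agent evaluates unless it is a dummy. The search computes $\pi$ at no more than $k$ points, and each point is used for at most $k$ values of $t$.

To compute $\pi(s)$ at a source that is not slow, the agent samples row $s$ until some sink has appeared $r=\Theta(\log S)$ times. This takes at most $r/(\kappa u_s^2)$ samples in expectation. Since $u_s^2\ge1/d$, the sink $\pi(s)$ is at least twice as likely as any competitor. Apply Hoeffding's inequality to the first $2r-1$ visits to these two sinks, and take a union bound over competitors. For a suitable $r$, the answer is wrong with probability at most $S^{-4}$.

The agent gives up after $k$ computations of $\pi$, so wrong answers add only $O(r/\kappa)$ to the expected cost. The remaining expected cost of the search is at most

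$$\frac kS\sum_s\int_{1/k}^1\frac{r}{\kappa u^2}\,du\le\frac{k^2r}{\kappa}.$$

Finally, choose $k=\Theta((S/B)\log S)$ so that the message fits in $B$ bits. Use the second method if $k\le\sqrt d$, and the first otherwise. The cost is $O(\kappa^{-1}\min\{d,k^2\}\log S)$, and the failure probability is below $1/100$. ∎

## Appendix E: Proof of Theorem 4

The endpoint of a trajectory from $s$ of geometric length has law $\mu_s$, and drawing it costs $O(1)$ samples in expectation. Hence any one value can be estimated to within $\varepsilon$ from $O(\log S)$ expected samples, with failure probability at most $S^{-3}/100$. If $H>\varepsilon S/6$, or if $S$ is bounded, we do this at every state. So assume that $H\le\varepsilon S/6$ and $S$ is large.

*Step 1: small entries.* Let $\eta=\varepsilon/(3\log_2S)$. The sum $\sum_{t:\mu_s(t)<\eta}\mu_s(t)C(t)/\eta$ has terms in $[0,1]$ and mean at most $\varepsilon/(6\eta)$. By (7), it exceeds $\varepsilon/\eta$ with probability at most $S^{-3}$. Thus, with probability at least $1-S^{-2}$, every $s$ with $v(s)>\varepsilon$ has $\mu_s(t)\ge\eta$ for some $t\in C$.

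*Step 2: thresholds.* Let the $\theta_{s,t}$ be independent Laplace variables with mean $\eta/2$ and scale $b=\eta/(32\log S)$. With probability at least $1-S^{-2}$, all of them lie in $[3\eta/8,5\eta/8]$. Otherwise the scheme gives up without sampling.

When all thresholds lie in this interval, $E_s$ contains every $t$ with $\mu_s(t)\ge\eta$, and $|E_s|\le r:=\lceil3/\eta\rceil$. In addition, every $|\mu_s(t)-\theta_{s,t}|$ is at least

$$g_s=\min\Big\{\frac\eta8,\ \min_{t:\mu_s(t)\ge\eta/4}|\mu_s(t)-\theta_{s,t}|\Big\}.$$

We next bound the law of $g_s$ conditioned only on $E=(E_s)_{s\in\mathcal S}$. Under this conditioning, each $\theta_{s,t}$ is a Laplace variable restricted to a half-line with endpoint $\mu_s(t)$. The Laplace density at any point is at most $1/b$ times the smaller of the two tail probabilities at that point. The restricted density is therefore at most $1/b$. At most $4/\eta$ indices enter $g_s$, so with $\Gamma=4/(\eta b)=\tilde O(1)$,

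$$\mathbb P(g_s\le y\mid E)\le\Gamma y\quad(y>0),\qquad \mathbb E\big[g_s^{-2}1(g_s\ge1/k)\mid E\big]\le\int_0^{k^2}\frac{\Gamma}{\sqrt y}\,dy=2\Gamma k.\tag{6}$$

For $y\ge\eta/8$, the first bound holds because $\Gamma y\ge1$.

*Step 3: reading a set.* The encoder sends $(s,E_s)$ whenever $g_s<1/k$. By (6) and Markov's inequality, this takes $\tilde O(S/k)$ bits except with probability $1/1000$, in which case the scheme gives up.

To read any other $E_s$, the agent tries $y=1,\frac12,\frac14,\dots$ in turn. At each stage it draws $O(y^{-2}\log S)$ states from $\mu_s$, so that all empirical frequencies are within $y$ of their means except with probability $S^{-8}$. It stops when every frequency is more than $y$ from its threshold, or when $y<1/(2k)$. It returns the states whose frequencies exceed their thresholds.

Except with probability $S^{-7}$, the answer is correct and is returned by the first stage with $y<g_s/2$. The number of draws is always $O(k^2\log S)$. The expected cost is thus $O(g_s^{-2}\log S)$. The agent stores each answer and never reads a set twice.

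*Step 4: listing $U$.* For $(s,j)\in\mathcal S\times[r]$, let $f(s,j)$ be the $j$-th element of $E_s$, or $\perp$ if there is none. Halve the domain of $f$ recursively until the parts have size at most $k$.

For each part $I$ of size greater than $k$, the encoder builds $O(\log S)$ independent inverters with parameter $k$. Each is built for $h\circ f|_I$, where $h:\mathcal S\cup\{\perp\}\to[2|I|]$ is a fresh shared random map. We duplicate each point of $I$ so that the domain and range have equal size. The tables take $\tilde O(Sr/k)$ bits per level of the recursion, and hence $\tilde O(S/k)$ bits in total.

Given $t\in C$, the agent starts with the whole domain. At a part $I$ of size greater than $k$, it asks each inverter for a preimage of $h(t)$ and checks the answers against $f$. It descends into both halves if it finds a true preimage of $t$. It searches parts of size at most $k$ exhaustively.

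If $t\in f(I)$, then with probability at least $1/2$ no other element of $f(I)$ collides with $t$ under $h$. So each inverter succeeds with probability at least $1/4$. With enough repetitions, a union bound shows that all preimages of all $t\in C$ are found with probability at least $1-1/S$.

The search for $t$ visits $O((1+|f^{-1}(t)|)\log S)$ parts, at $\tilde O(k^\omega)$ evaluations each. For any fixed $f$, we have $\mathbb E\sum_{t\in C}|f^{-1}(t)|\le Hr$. Hence the search makes $\tilde O(Hk^\omega)$ evaluations of $f$ and returns at most $Hr$ states, both in expectation.

*Step 5: total cost.* Let $V$ be the set of states whose sets $E_s$ the search consults when all readings are correct. Put $V=\emptyset$ if some $|E_s|>r$. Then $V$ is a function of $E$, $C$, and the coins of Step 4. Given $E$, it is therefore independent of the margins $g_s$. By (6), the expected cost of these readings is at most

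$$O(\log S)\ \mathbb E\sum_{s\in V}g_s^{-2}1(g_s\ge1/k)=\tilde O(k)\,\mathbb E|V|=\tilde O(Hk^{\omega+1}).$$

Some reading is wrong with probability at most $S^{-6}$. The expected cost after such an error is $O(Sk^2\log S)$, which contributes negligibly. Evaluating the states of $U$ costs $\tilde O(H)$. The failure probabilities sum to $1/1000+O(1/S)\le1/100$. ∎

**Remark 8.** The conditioning in (6) is needed because an inverter's queries depend on $E$, and so might concentrate on states that are expensive to read. Laplace thresholds keep the expected cost of every state at $\tilde O(k)$ even after $E$ is revealed. This is what lets us use the inverter as a black box.

## Appendix F: Standard inequalities

Besides the inequalities of Hoeffding and Bernstein, we use the following. Let $X$ be a sum of $[0,1]$-valued variables that are independent or negatively associated. The latter case includes nonnegative multiples of the indicators of a uniform subset of fixed size. Then (Dubhashi and Panconesi, 2009)

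$$\mathbb P(X>y)\le2^{-y}\qquad\text{for all }y\ge6\,\mathbb EX.\tag{7}$$

For a probability density $g$ and a bounded function $\phi$,

$$\mathbb E[g\phi]\le\mathbb E[g\log g]+\log\mathbb Ee^{\phi}.\tag{8}$$

For a bounded positive function $F$ on a product probability space, with $\operatorname{Ent}_i$ denoting entropy in the $i$-th coordinate alone,

$$\operatorname{Ent}(F)\le\sum_i\mathbb E\operatorname{Ent}_i(F).\tag{9}$$

Both (8) and (9) can be found in Chapter 4 of Boucheron et al. (2013).
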